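\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Pure Bundling with Precise Seller Information:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist faces a buyer whose additive, strictly positive valuations are drawn from a density on a compact set. She observes $n$ i.i.d.\ signals from a smooth, identified family with nonsingular Fisher information. Frick, Iijima, and Ishii (2026) show that pure bundling then approaches the first-best revenue exactly as fast as the optimal mechanism, while selling two or more goods separately is slower. We give a short, self-contained proof of their theorem, including its exact constants. One incentive inequality bounds the revenue of every mechanism, and one likelihood-ratio expansion supplies the rate. The proof needs no normal approximation, no characterization of optimal mechanisms, and no smoothness of the prior.
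\end{abstract}

\section{Introduction}

A long-standing question in multidimensional screening is how much a seller gives up by offering only the grand bundle. The question is hard because the optimal mechanism may involve infinitely many lotteries and is rarely known. Frick, Iijima, and Ishii (2026), henceforth FII, obtain a sharp answer for a well-informed seller. In their model, the buyer has additive, strictly positive valuations, drawn from a density on a compact set. The seller sees $n$ i.i.d.\ signals from a smooth family with nonsingular Fisher information, in which different types generate different signal distributions. Under both the optimal mechanism and pure bundling, the gap to the first-best revenue is asymptotic to $\lambda^G\sqrt{\ln n/n}$, where $\lambda^G$ is determined by Fisher information. Separate sales has a larger constant if there are at least two goods.

This paper gives a short proof of that theorem. FII first replace the seller's posterior by a Gaussian, using error bounds for the Bernstein--von Mises theorem and for the maximum likelihood estimator. They then cut the type space into lines, show by duality and extreme-point arguments that one lottery suffices on each line, and bound the revenue of the resulting menus. We need none of these steps. Our tools are Taylor's theorem, the inequalities of Markov and Chebyshev, and basic facts about integration. The argument rests on three observations.

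First, a seller who earns nearly the first-best must supply nearly all goods even to types that she considers rather unlikely. Higher types can imitate these types, so they must be left a rent. This gives a lower bound on the revenue gap that holds for every belief density and every mechanism, random or not (Lemma~\ref{lem:imitate}).

Second, the likelihood ratio identifies the relevant types. The seller must serve those whose odds against the true type exceed roughly $n^{-1/2}$. They fill an ellipsoid around the true type, and the most profitable imitation within it is worth $\lambda^G\sqrt{\ln n/n}$ on average.

Third, a posted price loses no more than this to first order. The seller lists the types that pass a few tests against her data and charges the lowest valuation on the list.

The proof dispenses with several of FII's regularity conditions. It does use identification, that is, that different types have different signal distributions. FII state this property as a consequence of nonsingular Fisher information. We list it separately, because that implication holds only locally and the theorem can fail without the global property (Section~\ref{sec:ident}).

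\subsection{Related Literature}

Theorem~\ref{thm:main} is due to FII, as is the insight that a good price makes rejection negligible relative to the discount. Our contribution is the proof; we know of no earlier one besides theirs. Comparisons refer to the arXiv version of their paper. Their result complements the many-good limits of Armstrong (1999) and Bakos and Brynjolfsson (1999), in which bundling also approaches the first-best.

Lemma~\ref{lem:imitate} adds up incentive constraints with nonnegative weights. In this respect it follows the duality approach to revenue bounds (e.g., Cai, Devanur, and Weinberg, 2016; Carroll, 2017). Two recent papers use related imitation arguments with many goods. The closer one is the preprint \emph{Optimal Multi-Item Auctions and the Cost of Dominant Strategies} (2026, Appendix E.2). It obtains a square-root-logarithm lower bound on bidders' rents by letting a bidder shade the distribution of his report. Lin, Shi, and Xie (2026, Appendix B) bound menu sizes by letting a buyer imitate one who values slightly fewer items. We apply imitation to translates of the seller's posterior, with a fixed set of goods.

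The statistical ideas are classical. Deriving lower bounds from a change of measure between nearby parameters goes back to Bahadur (1960); see Ermakov (2025) for moderate deviations, the scale that matters here. Our price comes from inverting score tests (Rao, 1948). Combining a crude global test with one Newton step follows Le Cam (1956); see also van der Vaart (1998, Chapters 5 and 10). We prove the estimates that we use.

\section{Setting}

A seller offers a finite set $G$ of goods to one buyer. His type $\theta$ lies in a compact set $\Theta\subseteq\R^G_{++}$ and has a Lebesgue density $h$, which we set to zero outside $\Theta$. He values bundle $B\subseteq G$ at $\one^B\cdot\theta$, where $\one^B$ is the indicator vector of $B$.

By additivity, a mechanism is described by allocation probabilities $q:\Theta\to[0,1]^G$ and a measurable transfer $t:\Theta\to\R$. Writing $U(\theta):=q(\theta)\cdot\theta-t(\theta)$, we require, for all $\theta,\theta'\in\Theta$,
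\[
U(\theta)\ge q(\theta')\cdot\theta-t(\theta')\quad\text{(IC)},\qquad\qquad U(\theta)\ge0\quad\text{(IR)}.
\]

Before choosing a mechanism, the seller observes signals $x^n=(x_1,\dots,x_n)$. Given $\theta$, they are i.i.d.\ with law $P_\theta$ and density $f(\cdot,\theta)$ with respect to a $\sigma$-finite measure. As in FII, these densities are defined for all $\theta$ in a compact neighborhood $\hat\Theta$ of $\Theta$. We write $\Pp_\theta$ for probabilities given $\theta$, and $\E$ for expectations over $(\theta,x^n)$.

Let $R^{\rm SB}_n$ be the seller's ex-ante revenue when she chooses the best mechanism after each $x^n$.\footnote{IC makes $t$ bounded. Each conditional revenue that we consider is thus a supremum of continuous functionals of the posterior density in $L^1$, and so is measurable in $x^n$.} Define $R^{\rm bd}_n$ in the same way when she can only post a price for $G$ (\textbf{\emph{pure bundling}}), and $R^{\rm sep}_n$ when she can only post a price for each good (\textbf{\emph{separate sales}}). The first-best revenue is $R^{\rm FB}:=\E[\one^G\cdot\theta]$.

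\begin{assume}\label{asp}\
\begin{enumerate}
\item The density $f(x,\theta)$ is strictly positive and $C^2$ in $\theta\in{\rm int}\,\hat\Theta$. The Hessian $\nabla^2_\theta\ln f(x,\theta)$ is bounded in $(x,\theta)$ and Lipschitz in $\theta$, uniformly in $x$.
\item The Fisher information $I(\theta):=-\int\nabla^2_\theta\ln f(x,\theta)\,dP_\theta(x)$ is positive definite for all $\theta\in\Theta$.
\item $P_\theta\ne P_{\theta'}$ for all distinct $\theta,\theta'\in\Theta$.
\end{enumerate}
\end{assume}

Parts 1 and 2 are contained in FII's Assumption 1, and part 3 is stated in the text that follows it. We do not need their conditions that $h$ be positive and locally Lipschitz, that $f$ be bounded, or that $\ln f$ satisfy a moment bound.

\section{Main Result}

For each nonempty bundle $B$ and each $n\ge2$, let
\[
\lambda^B(\theta):=\sqrt{\one^B\cdot I(\theta)^{-1}\one^B},\qquad \lambda^B:=\E[\lambda^B(\theta)],\qquad r_n:=\sqrt{\frac{\ln n}{n}}.
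\]
We abbreviate $\lambda^{\{g\}}$ to $\lambda^g$ and write $a_n\sim b_n$ if $a_n/b_n\to1$.

\begin{thm}[FII]\label{thm:main}
Under Assumption~\ref{asp},
\[
R^{\rm FB}-R^{\rm SB}_n\sim R^{\rm FB}-R^{\rm bd}_n\sim\lambda^G r_n
\qquad\text{and}\qquad
R^{\rm FB}-R^{\rm sep}_n\sim\sum_{g\in G}\lambda^g r_n .
\]
\end{thm}

If $|G|\ge2$, then $\lambda^G<\sum_g\lambda^g$, so separate sales converges more slowly. Indeed, $y\mapsto\sqrt{y\cdot I(\theta)^{-1}y}$ is a Euclidean norm, and the triangle inequality is strict for the linearly independent vectors $\one^{\{g\}}$.

\section{Main Ideas behind the Proof}

We reduce Theorem~\ref{thm:main} to two propositions and prove the key incentive inequality. Appendix~\ref{app} contains the remaining steps.

\subsection{Reduction to a Single Bundle}

Fix a nonempty bundle $B$. A \textbf{\emph{$B$-mechanism}} is an IC-IR mechanism with $q_g\equiv0$ for all $g\notin B$. Let $\Gamma^{\rm opt}_n(B)$ be $\E[\one^B\cdot\theta]$ minus the ex-ante revenue from the best $B$-mechanism after each $x^n$. Define $\Gamma^{\rm post}_n(B)$ likewise for the best posted price for $B$.

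\begin{prop}\label{prop:lower}
Under Assumption~\ref{asp}, $\liminf_n\Gamma^{\rm opt}_n(B)/r_n\ge\lambda^B$.
\end{prop}

\begin{prop}\label{prop:upper}
Under Assumption~\ref{asp}, $\limsup_n\Gamma^{\rm post}_n(B)/r_n\le\lambda^B$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A posted price for $B$ is a $B$-mechanism, so $\Gamma^{\rm opt}_n(B)\le\Gamma^{\rm post}_n(B)$. By the two propositions, both are asymptotic to $\lambda^Br_n$. The three gaps in the theorem are $\Gamma^{\rm opt}_n(G)$, $\Gamma^{\rm post}_n(G)$, and $\sum_g\Gamma^{\rm post}_n(\{g\})$.
\end{proof}

\subsection{Bounding the Optimal Revenue via Imitation}

The following lemma is our only use of the incentive constraints. Let $|\cdot|$ be the Euclidean norm and $\kappa:=\min\{\theta_g:\theta\in\Theta,\ g\in G\}>0$.

\begin{lem}\label{lem:imitate}
Let $\mu$ be a probability density that vanishes outside $\Theta$, let $Z\subseteq\R^G$ be a finite set containing $0$, and let $K\ge1$. Define
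\[
m(\theta):=\max\{\one^B\cdot z:\ z\in Z,\ \mu(\theta)\le K\mu(\theta-z)\}.
\]
Then every $B$-mechanism satisfies
\[
\E_\mu[\one^B\cdot\theta-t(\theta)]\ \ge\ \frac{\E_\mu[m(\theta)]}{1+\frac K\kappa\sum_{z\in Z}|z|}.
\]
\end{lem}

\begin{proof}
The seller's loss on type $\theta$ is
\[
L(\theta):=\one^B\cdot\theta-t(\theta)=U(\theta)+(\one^B-q(\theta))\cdot\theta .
\]
Since $U\ge0$ and $\one^B-q$ has nonnegative entries, $L\ge U$ and $L\ge\kappa|\one^B-q|$. If $\theta$ and $\theta-z$ are in $\Theta$, then IC for $\theta$ and IR for $\theta-z$ give
\begin{equation}\label{eq:imitate}
L(\theta)\ \ge\ U(\theta)\ \ge\ z\cdot q(\theta-z)\ \ge\ \one^B\cdot z-\frac{|z|}{\kappa}L(\theta-z).
\end{equation}
Set $L:=0$ outside $\Theta$. If $\mu(\theta)>0$ and $z$ attains $m(\theta)$, then $\mu(\theta-z)>0$, so \eqref{eq:imitate} applies. Multiplying it by $\mu(\theta)\le K\mu(\theta-z)$ shows that, for every $\theta$,
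\[
m(\theta)\mu(\theta)\ \le\ L(\theta)\mu(\theta)+\frac K\kappa\sum_{z\in Z}|z|\,L(\theta-z)\mu(\theta-z).
\]
Now integrate over $\theta$. Each translate of $L\mu$ has integral $\E_\mu[L]$.
\end{proof}

To see where the rate comes from, let $\mu$ be the posterior and take shifts $z=r_nw$. The denominator tends to one provided $Kr_n\to0$, which allows $K=n^{1/2-o(1)}$. The posterior odds of $\theta-r_nw$ against the true type $\theta$ are about $n^{-w\cdot I(\theta)w/2}$. So the shift counts toward $m(\theta)$ when $w\cdot I(\theta)w<1$, and the supremum of $\one^B\cdot w$ over this ellipsoid is $\lambda^B(\theta)$. Appendix~\ref{app:lower} makes this precise.

\subsection{Pricing at the Lowest Plausible Type}

For Proposition~\ref{prop:upper}, define the average log-likelihood and its Newton step,
\[
\ell_n(\theta):=\frac1n\sum_{i=1}^n\ln f(x_i,\theta),\qquad D_n(\theta):=I(\theta)^{-1}\nabla\ell_n(\theta).
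\]
The seller regards a type as plausible if it fits some sample averages and its Newton step changes the value of each bundle $B$ by at most $\lambda^B(\theta)r_n$. She charges the lowest valuation of a plausible type.

The true type is plausible except with probability $O(n^{-1/2})=o(r_n)$, so lost sales are negligible. Moreover, the Newton steps from all plausible types end at nearly the same point, and the step from the true type is negligible. Hence the discount is at most about $\lambda^B(\theta)r_n$. Appendix~\ref{app:upper} gives the formal argument.

\section{Discussion}

\subsection{Identification}\label{sec:ident}

Part 3 of Assumption~\ref{asp} cannot be dropped. Take one good, $\theta$ uniform on $[1,3]$, and signals $x\in\{0,1,2\}$ with
\[
f(x,\theta)=\tfrac13+\tfrac16\cos\bigl(2\pi(\theta+x/3)\bigr).
\]
This density is smooth and bounded away from zero, and $I(\theta)=\sum_x(\partial_\theta f)^2/f>0$. All four numbered conditions in FII's Assumption 1 hold, yet $P_\theta=P_{\theta+1}$. Every posterior therefore satisfies $\mu(\theta)=\mu(\theta-1)$ on $[2,3]$ and gives that interval mass $1/2$. Lemma~\ref{lem:imitate} with $Z=\{0,1\}$ and $K=\kappa=1$ yields $R^{\rm FB}-R^{\rm SB}_n\ge1/4$ for all $n$.

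\subsection{Concluding Remarks}

The proof never asks what the optimal mechanism looks like. Lotteries and menus enter \eqref{eq:imitate} only through the vector $\one^B-q$ of withheld goods, which the seller's own loss controls. FII's longer route has by-products that we do not recover, notably their structure theorem for one-dimensional types and their $O(n^{-1/2})$ error bounds conditional on the type. We have also not treated their extensions to production costs and nonadditive utilities.

\appendix
\section{Appendix: Main Proofs}\label{app}

\subsection{Preliminaries}

Throughout, $n$ is large. The terms $O(\cdot)$ and $o(\cdot)$ are uniform over the types in $\Theta$ and the signal realizations under consideration. For matrices, $|\cdot|$ is the operator norm. Fix $\rho>0$ such that the closed $\rho$-ball around each $\theta\in\Theta$ lies in ${\rm int}\,\hat\Theta$. Let $C>0$ be a common Lipschitz constant of the Hessians $\nabla^2_\theta\ln f(x,\cdot)$.

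By Scheff\'e's lemma, pointwise convergence of probability densities to a probability density implies convergence in $L^1$. Thus $\theta\mapsto P_\theta$ is continuous in total variation. Since the Hessians are bounded and Lipschitz, $I$ is continuous. By compactness, $I$, $I^{-1}$, and $\lambda^B(\cdot)$ are bounded and uniformly continuous on $\Theta$, and the eigenvalues of $I$ are at least some $c>0$.

Let $A_n(\theta)$ be the event that $|\nabla^2\ell_n(\theta)+I(\theta)|\le n^{-1/4}$. Chebyshev's inequality, applied to each entry, gives $\Pp_\theta(A_n(\theta))=1-O(n^{-1/2})$. On this event,
\begin{equation}\label{eq:hess}
|\nabla^2\ell_n(\theta+u)+I(\theta)|\le n^{-1/4}+C|u|\qquad\text{for all }|u|\le\rho .
\end{equation}
Define the likelihood ratio $\Lambda_n(\theta,w):=\prod_{i=1}^nf(x_i,\theta+r_nw)/f(x_i,\theta)$. Since $nr_n^2=\ln n$, Taylor's theorem and \eqref{eq:hess} show that on $A_n(\theta)$, uniformly for $w$ in any bounded set,
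\begin{equation}\label{eq:LR}
\ln\Lambda_n(\theta,w)=\Bigl(\frac{w\cdot I(\theta)D_n(\theta)}{r_n}-\frac{w\cdot I(\theta)w}{2}\Bigr)\ln n+O(n^{-1/4}\ln n).
\end{equation}

\begin{lem}\label{lem:score}\
\begin{enumerate}
\item For each nonempty $B$ and $s\in(0,1]$, $\Pp_\theta\bigl(|\one^B\cdot D_n(\theta)|>s\lambda^B(\theta)r_n\bigr)=O(n^{-s^2/2})$.
\item For each $\theta\in\Theta$ and $w\in\R^G$, in $\Pp_\theta$-probability,
\[
\frac{D_n(\theta)}{r_n}\to0\qquad\text{and}\qquad\frac{\ln\Lambda_n(\theta,w)}{\ln n}\to-\frac{w\cdot I(\theta)w}{2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $w:=\pm sI(\theta)^{-1}\one^B/\lambda^B(\theta)$, so that $w\cdot I(\theta)w=s^2$. On the event in part 1, one of the two signs gives $w\cdot I(\theta)D_n(\theta)>s^2r_n$. If $A_n(\theta)$ also occurs, \eqref{eq:LR} yields $\Lambda_n(\theta,w)\ge\frac12n^{s^2/2}$. A likelihood ratio has mean one, so Markov's inequality bounds the probability in part 1 by $4n^{-s^2/2}+O(n^{-1/2})$.

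Applying part 1 to single goods and arbitrarily small $s$ gives the first limit in part 2. The second then follows from \eqref{eq:LR}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Fix a finite set $W\subseteq\R^G$ containing $0$. After each $x^n$, apply Lemma~\ref{lem:imitate} to the posterior density $\mu_n$, with $Z=r_nW$ and $K=K_n:=\sqrt n/\ln n$. Call the resulting function $m_n$. The denominator in the lemma does not depend on $x^n$, and it tends to one because $K_nr_n\to0$. Hence
\begin{equation}\label{eq:mn}
\Gamma^{\rm opt}_n(B)\ge(1-o(1))\,\E[m_n(\theta)].
\end{equation}

For each $w\in W$, Bayes' rule gives
\[
\frac{\mu_n(\theta-r_nw)}{\mu_n(\theta)}=\frac{h(\theta-r_nw)}{h(\theta)}\,\Lambda_n(\theta,-w).
\]
The first factor is below $1/2$ with probability at most $2\int|h(\theta-r_nw)-h(\theta)|\,d\theta$. This tends to zero by continuity of translation in $L^1$. For each $\theta$ with $w\cdot I(\theta)w<1$, Lemma~\ref{lem:score} shows that the second factor exceeds $2/K_n=n^{-1/2+o(1)}$ with $\Pp_\theta$-probability tending to one. Since $W$ is finite, it follows that with ex-ante probability tending to one,
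\[
\frac{m_n(\theta)}{r_n}\ \ge\ M_W(\theta):=\max\{\one^B\cdot w:\ w\in W,\ w\cdot I(\theta)w<1\}.
\]
As $m_n\ge0$ and $M_W$ is bounded, \eqref{eq:mn} implies $\liminf_n\Gamma^{\rm opt}_n(B)/r_n\ge\E[M_W(\theta)]$.

Finally, let $W$ increase to $\mathbb Q^G$. Then $M_W(\theta)$ increases to $\sup\{\one^B\cdot w:w\cdot I(\theta)w<1\}$, which equals $\lambda^B(\theta)$ by the Cauchy--Schwarz inequality and its equality case. Monotone convergence completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $\delta:=\min\{\rho,c/(2C)\}$. The pairs $(\theta,\theta')\in\Theta^2$ with $|\theta-\theta'|\ge\delta$ form a compact set. By Assumption~\ref{asp}.3, it is covered by the open sets $\{(\theta,\theta'):P_\theta(E)\ne P_{\theta'}(E)\}$, where $E$ ranges over measurable sets of signals. Hence there are a finite family $\mathcal E$ of such $E$ and an $\eta>0$ with
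\begin{equation}\label{eq:sep}
\max_{E\in\mathcal E}|P_\theta(E)-P_{\theta'}(E)|\ge\eta\qquad\text{whenever }|\theta-\theta'|\ge\delta .
\end{equation}
Given $x^n$, call $\theta\in\Theta$ \textbf{\emph{plausible}} if
\begin{enumerate}
\item[(a)] the sample frequency of each $E\in\mathcal E$ is within $n^{-1/4}$ of $P_\theta(E)$;
\item[(b)] $A_n(\theta)$ occurs;
\item[(c)] $|\one^{B'}\cdot D_n(\theta)|\le\lambda^{B'}(\theta)r_n$ for every nonempty $B'\subseteq G$.
\end{enumerate}
The true type is plausible with probability $1-O(n^{-1/2})$. For (a) and (b) this is Chebyshev's inequality, and for (c) it is Lemma~\ref{lem:score} with $s=1$.

\begin{lem}\label{lem:plausible}
Any two plausible types satisfy $\theta+D_n(\theta)=\theta'+D_n(\theta')+o(r_n)$ and $|\theta-\theta'|=O(r_n)$.
\end{lem}

\begin{proof}
Let $u:=\theta'-\theta$. By (a) and \eqref{eq:sep}, $|u|<\delta$ once $2n^{-1/4}<\eta$. By (b), we may integrate \eqref{eq:hess} along the segment from $\theta$ to $\theta'$, which gives
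\begin{equation}\label{eq:grad}
\bigl|\nabla\ell_n(\theta)-\nabla\ell_n(\theta')-I(\theta)u\bigr|\le(n^{-1/4}+C|u|)\,|u| .
\end{equation}
Both gradients are $O(r_n)$, by (c) for single goods. Since $|I(\theta)u|\ge c|u|$ and $C|u|\le c/2$, we get $(c/2-n^{-1/4})|u|\le O(r_n)$, so $|u|=O(r_n)$. The right side of \eqref{eq:grad} is therefore $o(r_n)$. Multiplying by $I(\theta)^{-1}$ and using uniform continuity of $I^{-1}$ yields $u=D_n(\theta)-D_n(\theta')+o(r_n)$.
\end{proof}

Let the seller offer $B$ at the price
\[
p:=\inf\{\one^B\cdot\theta':\theta'\text{ is plausible}\},
\]
with $p:=0$ if no type is plausible. Suppose the true type $\theta$ is plausible. Then he buys. For every plausible $\theta'$, Lemma~\ref{lem:plausible}, condition (c) at $\theta'$, and uniform continuity of $\lambda^B(\cdot)$ give
\[
\one^B\cdot(\theta-\theta')=\one^B\cdot D_n(\theta')-\one^B\cdot D_n(\theta)+o(r_n)\le\lambda^B(\theta)r_n+|\one^B\cdot D_n(\theta)|+o(r_n).
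\]
The same bound thus holds for the seller's loss $\one^B\cdot\theta-p$. If $\theta$ is not plausible, her loss is at most the constant $\max_{\theta\in\Theta}\one^B\cdot\theta$. After each $x^n$, the best posted price does at least as well as $p$, so
\[
\frac{\Gamma^{\rm post}_n(B)}{r_n}\le\lambda^B+\E\Bigl[\frac{|\one^B\cdot D_n(\theta)|}{r_n}\,\one_{\{\theta\text{ is plausible}\}}\Bigr]+o(1)+\frac{O(n^{-1/2})}{r_n}.
\]
The random variable inside the expectation is uniformly bounded by (c), and it tends to zero in probability by Lemma~\ref{lem:score}. Its expectation therefore vanishes. The last term is $O(1/\sqrt{\ln n})$, which completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Armstrong, M. (1999): ``Price Discrimination by a Many-Product Firm,'' \emph{Review of Economic Studies}, 66, 151--168.

Bahadur, R. R. (1960): ``On the Asymptotic Efficiency of Tests and Estimates,'' \emph{Sankhy\=a}, 22, 229--252.

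Bakos, Y. and E. Brynjolfsson (1999): ``Bundling Information Goods: Pricing, Profits, and Efficiency,'' \emph{Management Science}, 45, 1613--1630.

Cai, Y., N. R. Devanur, and S. M. Weinberg (2016): ``A Duality Based Unified Approach to Bayesian Mechanism Design,'' \emph{Proceedings of the 48th ACM Symposium on Theory of Computing}, 926--939.

Carroll, G. (2017): ``Robustness and Separation in Multidimensional Screening,'' \emph{Econometrica}, 85, 453--488.

Ermakov, M. (2025): ``Bahadur Asymptotic Efficiency in the Zone of Moderate Deviation Probabilities,'' arXiv:2504.19331.

Frick, M., R. Iijima, and Y. Ishii (2026): ``Multidimensional Screening with Precise Seller Information,'' \emph{Econometrica}, 94, 35--70; arXiv:2411.06312.

Le Cam, L. (1956): ``On the Asymptotic Theory of Estimation and Testing Hypotheses,'' \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1, 129--156.

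Lin, T., Y. Shi, and H. Xie (2026): ``Computing Near-Optimal Auctions with Linear-Size Menus,'' arXiv:2612.30903.

\emph{Optimal Multi-Item Auctions and the Cost of Dominant Strategies} (2026): preprint, arXiv:2612.20462.

Rao, C. R. (1948): ``Large Sample Tests of Statistical Hypotheses Concerning Several Parameters with Applications to Problems of Estimation,'' \emph{Proceedings of the Cambridge Philosophical Society}, 44, 50--57.

van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\endgroup
\end{document}
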